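# Which transformations preserve antipersistence? A spectral lower bound for non-Gaussian FARIMA processes and its exceptions

Claude

*Autonomous unpublished manuscript*

**Abbreviated Title:** Transformations of antipersistent processes

## Abstract

Sang and Sang (2017) proved that the square of an antipersistent FARIMA$(0,d,0)$ process has memory parameter zero. They asked whether this holds for general transformations $K(X_n)$ of FARIMA$(p,d,q)$ processes with $-1<d<0$. We answer the question for all measurable $K$ with $|K(x)|\le C(1+|x|)^r$ and all i.i.d. innovations with finite variance and a finite moment of order $2r$. The spectral density of $K(X_n)$ is continuous. It is bounded away from zero unless $K$ is a linear function plus a function that is constant on each component of the set where the marginal density is positive. Hence every non-affine transformation in this class destroys antipersistence when the support of the innovations is unbounded or is an interval. For FARIMA$(0,d,0)$ processes, this conclusion holds for all such innovation laws if and only if $d>-1/2$. In general, the possible memory parameters of a nonconstant $K(X_n)$ are exactly $0$, $d$ and the negative integers. For $r\ge1$, an extra logarithmic factor in the growth of $K$ can produce long memory.

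**Key words and phrases:** antipersistence, linear process, long-run variance, nonlinear transformation, short memory, spectral density

*MSC 2010 subject classification:* 62M10, 60G10

## 1 Introduction

Let
$$X_n=\sum_{j=0}^\infty a_j\varepsilon_{n-j},\qquad A(z)=\sum_{j=0}^\infty a_jz^j=\frac{\theta(z)}{\phi(z)}(1-z)^{-d},\qquad -1<d<0,\tag{1.1}$$
be a FARIMA$(p,d,q)$ process whose innovations are i.i.d. with mean zero and variance one. The real polynomials $\phi$ and $\theta$ satisfy $\phi(0)=\theta(0)=1$ and $\theta(1)\ne0$, and $\phi$ has no zero in the closed unit disk. Following Dittmann and Granger (2002), we call a stationary process LM$(\delta)$ if its spectral density is asymptotic to a positive multiple of $|\lambda|^{-2\delta}$ as $\lambda\to0$. The process (1.1) is LM$(d)$. Its spectral density vanishes at zero, which is called antipersistence.

Dittmann and Granger (2002) showed that nonlinear polynomials destroy the antipersistence of Gaussian FARIMA$(0,d,0)$ processes. In the Gaussian case, the Hermite expansion writes the spectral density of $K(X_n)$ as a nonnegative combination of convolution powers of the original one, so no cancellation is possible. Chaos expansions also give the variance lower bounds of Lachièze-Rey (2020) for Gaussian zeros.

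For non-Gaussian innovations, the central limit theorems of Ho and Hsing (1997) cover many transformations, but they allow the limiting variance to be zero. Sang and Sang (2017, Theorem 2.3) proved summability of the covariances under a smoothness condition. They established positivity of the spectral density at zero for $K(x)=x^2$ and $p=q=0$ (their Theorem 2.4), and left general $K$, $p$ and $q$ as an open question. We know of no later solution.

We prove a lower bound at all frequencies, with no smoothness assumption on $K$ or on the innovations, and we construct the exceptions. These show that the Gaussian rule is false in general. For example, take innovations equal to $\pm1$ with equal probability and $d\le-1/2$. Rounding the FARIMA$(0,d,0)$ process to the nearest even integer then *strengthens* its antipersistence.

The proof first shows that a spectral zero forces $K$ to be smooth where the marginal density is positive. It then converts the zero into identities along individual innovation sequences. This step is analogous to the obstructions of Livšic (1971) and to the criterion of Janson (2015) for functions of finitely many independent variables. Changing a very remote innovation lets us differentiate the identities and insert polynomial weights into them. It follows that, for bounded innovations, the transformations with a given spectral zero form a finite-dimensional space closed under differentiation, as in the compactness–uniqueness method of Bardos, Lebeau and Rauch (1992). The decay of the $a_j$ and the branch point of $A$ then show that every member of this space has constant derivative.

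We use the following notation. The letters $c,C$ denote positive constants that may change, and $b\simeq b'$ means $cb'\le b\le Cb'$. The $L^2$ norm is $\|\cdot\|$, and $B$ is the backward shift. We put $a_j=0$ for $j<0$ and $\beta=1-d\in(1,2)$.

Section 2 states the lower bound and Section 3 gives the examples. Section 4 treats option processes and other common transformations. Section 5 contains the proofs.

## 2 Transformations of antipersistent processes

Let $S$ be the support of $\varepsilon_0$. We shall see that $X_0$ has a $C^\infty$ density $g$, even for discrete innovations. Put
$$U=\{x:g(x)>0\}.$$
By Lemma 5.3, $U=\mathbb R$ if $S$ is unbounded, and otherwise $U$ is a finite union of bounded open intervals. We call $K$ *affine* if it agrees almost everywhere on $U$ with one polynomial of degree at most one. The spectral density of $K(X_n)$ is denoted by $f_K$.

**Condition 2.1.** The function $K$ is Borel measurable and, for some $r\ge0$,
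$$|K|_r:=\sup_x\frac{|K(x)|}{(1+|x|)^r}<\infty\qquad\text{and}\qquad \mathbb E|\varepsilon_0|^{2r}<\infty .$$

For bounded or Lipschitz transformations, finite variance is therefore enough.

**Theorem 2.1.** *Let $X_n$ be given by (1.1) and assume Condition 2.1. Then $K(X_n)$ has absolutely summable covariances, so $f_K$ is continuous. Moreover,*
$$\min_{|\lambda|\le\pi}f_K(\lambda)>0\tag{2.1}$$
*unless*
$$K(x)=bx+K_0(x)\quad\text{for almost every }x\in U,\tag{2.2}$$
*where $b\in\mathbb R$ and $K_0$ is constant on each component of $U$.*

The bound (2.1) gives $\operatorname{Var}\big(\sum_t w_tK(X_t)\big)\ge c\sum_t w_t^2$ for all finite sequences of real weights. The constant depends on $K$ and on the process, and our proof does not make it explicit.

**Corollary 2.1.** *Assume Condition 2.1, and let $S$ be unbounded or an interval. If $K$ is not affine, then (2.1) holds and $K(X_n)$ is LM$(0)$.*

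For the remaining innovation laws, the memory parameter is still restricted to a discrete set.

**Corollary 2.2.** *Assume Condition 2.1 and let $K(X_0)$ be nonconstant. Then $K(X_n)$ is LM$(\tilde d)$ for some*
$$\tilde d\in\{0,\ d,\ -1,\ -2,\ \dots\}.$$

**Remark 2.1.** The fractional factor in (1.1) is essential. Let $X_n=X_{n-1}/2+\varepsilon_n$ with innovations uniform on $\{-1,1\}$. Then $X_{n-1}=2X_n-2\operatorname{sgn}X_n$. For every Lipschitz $H$, the function $K(x)=H(x)-H(2x-2\operatorname{sgn}x)$ has telescoping partial sums, so $f_K(0)=0$.

## 3 Exceptional transformations

Let $Q(x)$ be the even integer nearest to $x$, with ties resolved upwards. Innovations uniform on $\{-1,1\}$ are called Rademacher.

**Theorem 3.1.** *Let $p=q=0$.*

*(i) If $-1/2<d<0$, then $K(X_n)$ is LM$(0)$ whenever Condition 2.1 holds and $K$ is not affine.*

*(ii) If $-1<d\le-1/2$ and the innovations are Rademacher, then*
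$$Q(X_n)=\varepsilon_n-\varepsilon_{n-1}\quad\text{a.s.}$$
*Thus $Q(X_n)$ is LM$(-1)$. The strictly increasing, non-affine transformation $X_n+Q(X_n)$ is LM$(d)$.*

With a moving average part, exceptions occur for every $d$, and all the values in Corollary 2.2 are attained.

**Theorem 3.2.** *For every $d\in(-1,0)$ and every integer $k\ge1$, there is a FARIMA$(0,d,q)$ process with Rademacher innovations, whose polynomial $\theta$ has no zero in the closed unit disk, such that $Q(X_n)=(1-B)^k\varepsilon_n$ a.s. Hence $Q(X_n)$ is LM$(-k)$ and $X_n+Q(X_n)$ is LM$(d)$.*

**Remark 3.1.** Smoothness assumptions do not remove these exceptions. In Theorem 3.2, and in Theorem 3.1(ii) for $d<-1/2$, the same memory parameters occur with innovations having a $C^\infty$ density and with $Q$ replaced by a bounded smooth function whose derivatives are all bounded.

The growth restriction in Condition 2.1 cannot be replaced by square integrability.

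**Theorem 3.3.** *For every filter in (1.1) and every $r\ge1$, there are symmetric innovations with $\mathbb E|\varepsilon_0|^{2r}<\infty$ and a function $K$ such that*
$$0\le K(x)\le C(1+|x|)^r\log(2+|x|),\qquad \mathbb EK^2(X_0)<\infty,$$
*but the covariances of $K(X_n)$ are not absolutely summable.*

## 4 Application in option processes and other transformations

The usual nonlinear transformations are never exceptional, whatever the support of the innovations.

**Corollary 4.1.** *Under (1.1) and Condition 2.1, $K(X_n)$ is LM$(0)$ in each of the following cases:*

*(i) $K$ is convex on $\mathbb R$ and not affine;*

*(ii) $K$ is real analytic on $\mathbb R$ and not affine;*

*(iii) $K$ is an indicator function with $0<\mathbb EK(X_0)<1$.*

By (i), the call payoff $(X_n-x_0)^+$ and the put payoff $(x_0-X_n)^+$ are LM$(0)$ at every strike with $0<\mathbb P(X_0>x_0)<1$. This needs only finite variance. By (ii), a polynomial of degree $k\ge2$ is LM$(0)$ as soon as $\mathbb E|\varepsilon_0|^{2k}<\infty$.

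Table 1 of Sang and Sang (2017) leaves the theoretical value blank, for negative $d$ and $t(10)$ innovations, for four polynomials, $\sin x$ and an indicator. All these values are zero. This includes the cases with clearly negative finite-sample estimates, such as $-0.1863$ for $\sin x$ at $d=-0.4$.

## 5 Proofs

Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$ and $\mathcal P_0Y=\mathbb E(Y|\mathcal F_0)-\mathbb E(Y|\mathcal F_{-1})$. Write $Y^*$ for $Y$ with $\varepsilon_0$ replaced by an independent copy. For square integrable, stationary, causal functions $Y_t,Z_t$ of the innovations, we use the standard identities (see Wu, 2005)
$$\operatorname{Cov}(Y_h,Z_0)=\sum_t\mathbb E\big[\mathcal P_0Y_{t+h}\,\overline{\mathcal P_0Z_t}\big],\qquad \mathcal P_0Y_t=\mathbb E(Y_t-Y_t^*|\mathcal F_0).\tag{5.1}$$
Transformations may be complex valued in Sections 5.1–5.3.

Singularity analysis of $A$ at $z=1$ (Flajolet and Sedgewick, 2009, Chapter VI) gives
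$$a_j=\kappa j^{-\beta}\big(1+\kappa_1j^{-1}+\kappa_2j^{-2}+O(j^{-3})\big),\qquad\kappa\ne0.\tag{5.2}$$
In particular, $a_{j+1}-a_j\sim-\beta\kappa j^{-\beta-1}$. Also $\sum_ja_j=A(1)=0$.

### 5.1 Smoothing and covariance bounds

As in the classical theory of Bernoulli convolutions, smoothness comes from counting the factors of a characteristic function that stay away from modulus one. We need the count for $(X_0,X_h)$, uniformly in $h$.

**Lemma 5.1.** *Fix $\delta_0>0$. There is $c>0$ such that, for all $h\ge1$ and all real $u,v$ with $\varrho=|u|+|v|\ge1/c$, at least $c\varrho^{1/3}$ of the numbers $y_j=ua_j+va_{j+h}$, $j\in\mathbb Z$, satisfy $c\le|y_j|\le\delta_0$. If $v=0$, one may restrict $j$ to any residue class modulo $6$.*

*Proof.* By (5.2), for a large constant $L$ and all large $|v|$,
$$c\le|va_i|\le\delta_0\qquad\text{when }L|v|^{1/\beta}\le i\le2L|v|^{1/\beta}.\tag{5.3}$$
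Applied to $u$, this proves the last assertion.

For large $j$, put $l_j=\log(a_j/a_{j+1})$ and $\rho_j=a_{j+h}/a_j$. By (5.2), $l_j-l_{j+1}\sim\beta j^{-2}$. Hence, uniformly in $h$,
$$\log(\rho_{j+1}/\rho_j)=l_j-l_{j+h}\simeq\frac{h}{j(j+h)}.$$
For large $N$ and $N\le j\le2N$, it follows that $\rho_{j+1}-\rho_j\simeq\rho_Nh/(N(N+h))$. Put $z_j=y_j/a_j=u+v\rho_j$ and $m_N=\max_{N\le j\le2N}|z_j|$. Since $|z_{2N}-z_N|\le2m_N$, we obtain
$$|v|\rho_N\frac h{N+h}\le Cm_N,\qquad|z_{j+1}-z_j|\le\frac{Cm_N}N\quad(N\le j\le2N).\tag{5.4}$$

Let $n=\lfloor\varrho^{1/3}\rfloor$, and let $\delta_1\le\delta_0$ be a small constant. Suppose first that $|y_j|>\delta_1$ for some $j\ge n$, and let $N$ be the largest such index. Then $m_N\le C|z_N|$. By (5.4), $|z_j|\ge|z_N|/2$ for $N<j\le(1+c)N$. These indices satisfy $c\delta_1\le|y_j|\le\delta_1$, as required.

Otherwise $m_n\le C\delta_1n^\beta$. By (5.4), both $|v|\rho_n$ and $|u|$ are $O(n^{\beta+1})=o(\varrho)$. Thus $|v|\ge\varrho/2$. Also $h>n$, because $h\le n$ would give $\rho_n\ge c$. Now (5.4) yields
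$$|v|h^{-\beta}\le C|a_n|\,|v|\rho_n\le C\delta_1.$$
If $\delta_1$ is small enough, then $h>2L|v|^{1/\beta}$. Since $y_{i-h}=va_i$ for $i<h$, (5.3) finishes the proof. ∎

Fix $R$ such that the law $\nu$ of $\varepsilon_0$ given $|\varepsilon_0|\le R$ is nondegenerate. Its characteristic function satisfies $|\psi(y)|\le e^{-cy^2}$ for $|y|\le\delta_0$, for some $\delta_0>0$. Put
$$\eta_s=I(|\varepsilon_s|\le R),\qquad\zeta_s=(1-\eta_s)\varepsilon_s,\qquad\mathcal G=\sigma(\zeta_s:s\in\mathbb Z).$$
Given $\mathcal G$, the innovations with $\eta_s=1$ are i.i.d. with law $\nu$. The conditional characteristic function of $(X_0,X_h)$ therefore has modulus
$$\Pi_h(u,v)=\prod_s|\psi(ua_{-s}+va_{h-s})|^{\eta_s}.$$
Lemma 5.1 and the independence of the $\eta_s$ give, for each $\tau>0$,
$$\mathbb E\,\Pi_h(u,v)^\tau\le Ce^{-c(|u|+|v|)^{1/3}}\qquad\text{uniformly in }h\ge1.\tag{5.5}$$

Let $F\subset\mathbb Z$ contain all but finitely many points of a residue class modulo $6$. Put
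$$X_t^F=\sum_{s\in F}a_{t-s}\varepsilon_s,\qquad V_t^F=\sum_{s\in F}|a_{t-s}|(R+|\zeta_s|).$$
Then $|X_t^F|\le V_t^F$. Minkowski's inequality with exponent $\max(2,2r)$ gives
$$\mathbb E\big[(1+V_t^F)^{2r}\,\big|\,(\eta_s)_s\big]\le C.\tag{5.6}$$
By the last assertion of Lemma 5.1, $X_t^F$ has a smooth density, both unconditionally and given $\mathcal G$. The conditional density $g_t$ is supported on an interval of length at most $2R\sum_j|a_j|$. By Fourier inversion, its derivatives up to order $n+1$ have $L^1$ norm at most
$$\Lambda_t=C\int(1+|u|)^{n+1}\prod_{s\in F}|\psi(ua_{t-s})|^{\eta_s}\,du,\qquad\text{and}\quad\sup_t\|\Lambda_t\|<\infty .$$

Call a pair $(G,n)$ *admissible* if either $n=0$ and $|G|_r<\infty$, or $n\ge0$ and $G\in C_c^\infty(\mathbb R)$. For such a pair, real numbers $w,y,y'$ and $\Delta=|y|+|y'|$, we have
$$\big|\mathbb E[G^{(n)}(X_t^F+w+y)-G^{(n)}(X_t^F+w+y')\,|\,\mathcal G]\big|\le C\Lambda_t|G|_r(1+V_t^F+|w|)^r(\Delta+\Delta^{r\vee1}).\tag{5.7}$$
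To see this, move the derivatives onto $g_t$. The difference of the two translates of $g_t^{(n)}$ has $L^1$ norm at most $2\Lambda_t\min(1,\Delta)$, and it vanishes for $|x|>V_t^F+|w|+\Delta$.

**Lemma 5.2.** *Under Condition 2.1, every admissible pair $(G,n)$ satisfies*
$$\sum_{h\ne0}\big|\operatorname{Cov}(K(X_h),G^{(n)}(X_0))\big|\le C_n|K|_r|G|_r .$$

*Proof.* Split each covariance into the mean of the conditional covariance given $\mathcal G$ and the covariance of the conditional means.

For the first part take $h\ge1$, since negative $h$ is symmetric. Let $D_h(u,v)$ be the conditional characteristic function of $(X_0,X_h)$ minus the product of the two marginal ones. Since $|\psi(y+z)-\psi(y)\psi(z)|\le R^2|yz|$,
$$|D_h(u,v)|\le R^2|uv|\sum_j|a_ja_{j+h}|\le C|uv|h^{-\beta}.$$
Also $|D_h(u,v)|\le\Pi_h(u,v)+\Pi_h(u,0)\Pi_h(0,v)$. Choose $\tau>0$ with $\beta'=(1-\tau)\beta>1$, and multiply these two bounds raised to the powers $1-\tau$ and $\tau$. With (5.5), this gives
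$$\iint(1+|u|+|v|)^n|D_h(u,v)|\,du\,dv\le h^{-\beta'}\Lambda'_h,$$
where $\Lambda_h'$ depends only on $(\eta_s)_s$ and $\sup_h\mathbb E\Lambda_h'<\infty$.

The same quantity bounds the derivatives up to order $n$ of the conditional joint density minus the product of its marginals. That difference is supported on a square of side $2R\sum_j|a_j|$. After integration by parts, the conditional covariance has modulus at most
$$Ch^{-\beta'}\Lambda'_h|K|_r|G|_r(1+V_0^{\mathbb Z})^r(1+V_h^{\mathbb Z})^r.$$
By (5.6), the expectations are summable in $h$.

For the second part let $Z_t=\mathbb E[G^{(n)}(X_t)|\mathcal G]$, a stationary causal sequence. Apply (5.7) with $F=\mathbb Z\setminus\{0\}$, $w=0$ and $\Delta\le|a_t|(2R+|\zeta_0|+|\zeta_0^*|)$. This bound on $\Delta$ is independent of $(\Lambda_t,V_t^F)$, so (5.6) gives $\|Z_t-Z_t^*\|\le C|G|_r|a_t|$. The same argument applies to $\mathbb E[K(X_t)|\mathcal G]$. Now use (5.1) and $\sum_t|a_t|<\infty$. ∎

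By (5.2), we can fix $M\ge1$ such that the $a_j$ with $j\ge M$ have one sign, decrease in modulus, and satisfy $|a_j|\le\sum_{i\ge1}|a_{j+2i}|$. Put
$$\bar a=\sum_{j\ge M}a_j,\qquad J=\bar a\cdot\operatorname{int}\operatorname{conv}S,\qquad W=\Big\{\sum_{j=0}^{M-1}a_js_j:s_j\in S\Big\}.$$
We call the contributions to $X_n$ of the lags $j<M$ and $j\ge M$ its *head* and its *tail*.

**Lemma 5.3.** *The density of the tail is positive exactly on $J$, and $U=W+J$. If $S$ is unbounded, then $U=\mathbb R$. If $S$ is bounded, then $U$ has finitely many components, and the one containing $X_n$ is a.s. determined by $\varepsilon_n,\dots,\varepsilon_{n-M+1}$.*

*Proof.* Split the tail into its even and odd lags. Each part has a continuous density. If each term of a convergent positive series is at most the sum of the later terms, then its subsums fill the interval from zero to the total (Kakeya, 1914). Apply this to sequences taking any two given values in $S$. It shows that the support of each part is $\operatorname{conv}S$ times the sum of its coefficients. Each of the two densities is thus positive on a dense open subset of an interval, and their convolution is positive exactly on $J$. Convolving with the law of the head gives $U=W+J$.

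If $S$ is unbounded, then $J$ contains a half-line. Since $\sum_ja_j=0$, some $a_j$ with $j<M$ has sign opposite to $\bar a$. So $W$ is unbounded in the opposite direction, and $U=\mathbb R$. If $S$ is bounded, then $U$ is bounded and each component has length at least $|J|$. Finally, $X_n$ lies a.s. in the interval obtained by adding its head to $J$. ∎

### 5.2 Consequences of a spectral zero

Fix $\lambda$. For $K$ satisfying Condition 2.1, put
$$\sigma^2(K)=\sum_he^{ih\lambda}\operatorname{Cov}(K(X_h),K(X_0))=\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{t=1}^Ne^{it\lambda}K(X_t)\Big).$$
Then $\sigma$ is a seminorm, and $\sigma^2(K)=2\pi f_K(\lambda)$ for real $K$. *Throughout this subsection we assume $\sigma(K)=0$.*

Let $\xi_t$ be jointly stationary with $X_t$. Suppose that its autocovariances and its covariances with $K(X_t)$ are absolutely summable. The Cauchy–Schwarz inequality for the two modulated partial sums gives
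$$\sum_te^{it\lambda}\operatorname{Cov}(K(X_t),\xi_0)=0.\tag{5.8}$$

**Lemma 5.4.** *The function $K$ has a version in $C^\infty(U)$. For every compact $U'\subset U$ and every $n$, we have $\sup_{U'}|K^{(n)}|\le C_{n,U'}|K|_r$.*

*Proof.* Take $\xi_t=G^{(n)}(X_t)$ with real $G\in C_c^\infty$, and isolate the term $t=0$ in (5.8). Lemma 5.2 gives
$$\Big|\int G^{(n)}(x)\,\big(K(x)-\mathbb EK(X_0)\big)g(x)\,dx\Big|\le C_n|K|_r\sup|G|.$$
So every distributional derivative of $(K-\mathbb EK(X_0))g$ is a finite measure, of mass at most $C_n|K|_r$. This function therefore has a smooth version, with $n$th derivative bounded by $C_{n+1}|K|_r$. Divide by $g$ on $U$. ∎

From now on we use this version, and put $K=0$ outside $U$.

Choose $\alpha_-<\alpha_+$ in $S$, taking the two extreme points if $S$ is bounded. Put $\ell=\alpha_+-\alpha_-$ and $\bar\alpha=(\alpha_-+\alpha_+)/2$. Let $\omega^\circ$ be the sequence equal to $\alpha_-$ at even sites and $\alpha_+$ at odd sites. Let $\Omega_0$ consist of the sequences in $S^{\mathbb Z}$ that differ from $\omega^\circ$ at finitely many sites. Write $x_t(\omega)=\sum_ja_j\omega_{t-j}$.

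For bounded $S$, define the compact sets
$$U_k=W+\{z\in J:\operatorname{dist}(z,\partial J)\ge\ell|a_{M+k}|/2\}\subset U.$$
Since the tail coefficients have one sign, every $\omega\in S^{\mathbb Z}$ satisfies
$$\min_{M\le j\le M+k}\omega_{t-j}\le\bar\alpha\le\max_{M\le j\le M+k}\omega_{t-j}\quad\Longrightarrow\quad x_t(\omega)\in U_k.\tag{5.9}$$
Thus the path $x_t(\omega)$ of each $\omega\in\Omega_0$ stays in a compact subset of $U$. The same is true for unbounded $S$, because then $U=\mathbb R$.

**Lemma 5.5.** *If $\omega,\omega'\in\Omega_0$ agree except at one site $s_0$, then*
$$\sum_{t\ge s_0}e^{it\lambda}\big[K(x_t(\omega))-K(x_t(\omega'))\big]=0.\tag{5.10}$$

*Proof.* Suppose that both sequences equal $\omega^\circ$ outside $[-n_0,n_0]$, where $n_0\ge|s_0|$. For $n\ge n_0$, put $F=\{s\in3\mathbb Z:|s|>n\}$. Form $\tilde\omega,\tilde\omega'$ by replacing the coordinates in $F$ with the same i.i.d. variables of law $\nu$. Their paths lie in a compact subset of $U$ that does not depend on $n$. For bounded $S$ this follows from (5.9), since any six consecutive sites outside $[-n_0,n_0]$ still carry both $\alpha_-$ and $\alpha_+$.

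For $T>n$, let $\mathcal E$ be the event
$$|\varepsilon_s-\omega_s|<1/T\ \text{ for }s\in[-T,T]\setminus F,\qquad|\varepsilon_s|\le R\ \text{ for }s\in[-T,T]\cap F.$$
Define $\mathcal E'$ in the same way from $\omega'$. Both events have positive probability. The shifts of $\xi_0=I(\mathcal E)/\mathbb P(\mathcal E)-I(\mathcal E')/\mathbb P(\mathcal E')$ are finitely dependent, and
$$\operatorname{Cov}(K(X_t),\xi_0)=\mathbb E[K(X_t)|\mathcal E]-\mathbb E[K(X_t)|\mathcal E'].$$

The two conditional laws are product measures that differ only at $s_0$. Apply (5.7) to $K$, with $y,y'$ the contributions of $s_0$ and $w$ the contribution of the sites outside $F\cup\{s_0\}$. On $F$, the conditioning only sets some $\eta_s$ equal to one, which decreases $\Lambda_t$ and $V_t^F$. The variable $w$ has a bounded moment of order $2r$. So the covariance is $O(|a_{t-s_0}|)$ uniformly in $T$, and (5.8) applies.

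Let $T\to\infty$. The conditional laws of $X_t$ converge weakly to the laws of $x_t(\tilde\omega)$ and $x_t(\tilde\omega')$. These are carried by $U$, where $K$ is continuous, and the conditional second moments of $K(X_t)$ are bounded. Dominated convergence gives
$$\sum_te^{it\lambda}\,\mathbb E\big[K(x_t(\tilde\omega))-K(x_t(\tilde\omega'))\big]=0.$$
Since $K$ is Lipschitz on compact subsets of $U$, these terms are $O(|a_{t-s_0}|)$ uniformly in $n$. Let $n\to\infty$. ∎

We next differentiate (5.10). Fix a set $I$ of $k\ge1$ sites and a replacement value in $S$ for each of them. For $I'\subset I$, let $\omega^{I'}$ be $\omega$ with the replacements made on $I'$. Put
$$\Delta_tG(\omega)=\sum_{I'\subset I}(-1)^{|I'|}G(x_t(\omega^{I'})).$$
This is a $k$-fold difference of $G$ with steps $O(|a_{t-s}|)$, $s\in I$. It vanishes for $t<\max I$.

**Lemma 5.6.** *For $\omega\in\Omega_0$, $n\ge0$ and every polynomial $P$ of degree at most $\min(n,k-1)$,*
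$$\sum_te^{it\lambda}P(t)\,\Delta_tK^{(n)}(\omega)=0.\tag{5.11}$$

*Proof.* The case $n=0$ follows from Lemma 5.5. Suppose that (5.11) holds for some $n$, for $P(t)=t^l$ with $l\le k-1$, and for all $\omega\in\Omega_0$. For $t\ge\max I$ and $z$ in a small fixed interval around zero, put
$$H_t(z)=e^{it\lambda}t^l\sum_{I'\subset I}(-1)^{|I'|}K^{(n)}(x_t(\omega^{I'})+z).$$
A $k$-fold difference is bounded by the product of its steps times the supremum of the $k$th derivative. Hence $H_t$, $H_t'$ and $H_t''$ are $O(t^{l-k\beta})$ as $t\to\infty$, uniformly in $z$. This bound is summable.

For a large even $m$, raise $\omega_{-m}$ from $\alpha_-$ to $\alpha_+$. This adds $\ell a_{t+m}$ to each $x_t(\omega^{I'})$. Subtracting the two instances of (5.11) and using Taylor's formula, we get
$$\sum_ta_{t+m}H_t'(0)=O(m^{-2\beta}).$$
Divide by $a_m$ and let $m\to\infty$. This gives $\sum_tH_t'(0)=0$, which is (5.11) for $n+1$ and $t^l$. Consequently
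$$\sum_t\frac{a_{t+m}-a_m}{a_{m+1}-a_m}\,H_t'(0)=O(m^{1-\beta})\to0 .$$
The ratio tends to $t$ and is bounded by $C|t|$. If $l+1\le k-1$, dominated convergence gives $\sum_ttH_t'(0)=0$. This is (5.11) for $n+1$ and $t^{l+1}$, and the induction is complete. ∎

The polynomial weights let us delete the times at which a path may be near the boundary of $U$. This extends Lemma 5.4 to all of $U$.

**Lemma 5.7.** *If $S$ is bounded, then $\sup_U|K^{(n)}|\le C_n\sup_U|K|$ for every $n$, with $C_n$ independent of $K$. Moreover, $\sigma(K')=0$.*

*Proof.* Take $k=2M+2$, $I=\{-M-k+1,\dots,-M\}$ and
$$P(t)=\prod_{-M\le j\le M+1,\ j\ne0}(t-j),$$
which has degree $k-1$. Let $\omega\in\Omega_0$ equal $\omega^\circ$ at all positive sites. Use the replacement value $\alpha_+$ on $I$ if $\omega_{-M-k}\le\bar\alpha$, and $\alpha_-$ otherwise. For $n\ge k-1$, (5.11) reads
$$P(0)\Delta_0K^{(n)}(\omega)=-\sum_{t\ge M+2}e^{it\lambda}P(t)\Delta_tK^{(n)}(\omega).$$

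For $t\ge M+2$, the lags $M$ and $M+1$ fall on positive sites, and the points $x_t(\omega^{I'})$ have a common head. By (5.9), their convex hull lies in $U_1$. Hence
$$|\Delta_tK^{(n)}(\omega)|\le Ct^{-k\beta}\sup_{U_1}|K^{(n+k)}|.$$
At time zero, (5.9) gives $x_0(\omega^{I'})\in U_k$ for every nonempty $I'$. Lemma 5.4 thus bounds every term of the identity except $K^{(n)}(x_0(\omega))$. It follows that $|K^{(n)}(x_0(\omega))|\le C_n\sup_U|K|$. The points $x_0(\omega)$ are dense in $U$, so the bound holds on $U$ for $n\ge k-1$. Integration from a fixed point of each component gives it for smaller $n$.

By Lemma 5.6 with $k=n=1$, the function $K'$ satisfies (5.10). Take $s_0=0$. For $t\ge M$ the two points have a common head, so they lie in one component of $U$. Since $K''$ is bounded, the terms are $O(|a_t|)$ uniformly in the sequences. Approximating a realization of the innovations by members of $\Omega_0$, we obtain by dominated convergence
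$$\sum_{t\ge0}e^{it\lambda}[K'(X_t)-K'(X_t^*)]=0\quad\text{a.s.}$$
By (5.1), $\sigma^2(K')=\big\|\sum_te^{it\lambda}\mathcal P_0K'(X_t)\big\|^2=0$. ∎

### 5.3 Proofs of Theorem 2.1 and Corollaries 2.1, 2.2

The next lemma is an instance of the known fact that a branch point makes a function cyclic for the backward shift (Douglas, Shapiro and Shields, 1970). We include the proof.

**Lemma 5.8.** *If $\sum_{t\ge t_0}|h_t|<\infty$ and $\sum_{t\ge t_0}h_ta_{t+m}=0$ for all large $m$, then every $h_t$ is zero.*

*Proof.* Put $H(z)=\sum_th_tz^{-t}$. On the unit circle, $AH=G$, where $G$ is an absolutely convergent Laurent series with finitely many positive powers. Both $G$ and $H$ are analytic for $|z|>1$ and continuous for $|z|\ge1$. The function
$$\theta(z)(1-z)^{-d}H(z)-\phi(z)G(z)$$
is analytic on the connected set $\{|z|>1\}\setminus(1,\infty)$ and has zero boundary values on an arc. It therefore vanishes identically. The limits of $(1-z)^{-d}$ from the two sides of $(1,\infty)$ differ, so $\theta H=0$ there. Hence $H\equiv0$. ∎

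**Proof of Theorem 2.1.** Summability is Lemma 5.2 with $G=K$ and $n=0$. It remains to show that $\sigma(K)=0$ implies that $K'$ is constant on $U$.

*Bounded innovations.* Let $\mathcal V$ be the complex vector space of bounded $K\in C^\infty(U)$ with $\sigma(K)=0$, with the supremum norm. By Lemma 5.7 and the Arzelà–Ascoli theorem, its unit ball is totally bounded. So $\mathcal V$ has finite dimension. By the same lemma, differentiation maps $\mathcal V$ into itself.

For $\omega,\omega'\in\Omega_0$ differing at one site $s_0$, write
$$h_t(G)=e^{it\lambda}[G(x_t(\omega))-G(x_t(\omega'))],\qquad t\ge s_0.$$
This sequence is summable for $G\in C^\infty(U)$. If it vanishes for every such pair, then $G$ is constant on $U$. Indeed, single-site changes connect $\Omega_0$, and the points $x_0(\omega)$ are dense in $U$.

We first show that differentiation has no eigenvalue $\mu\ne0$ on $\mathcal V$. Suppose that $K'=\mu K$. Then $K(x+z)=e^{\mu z}K(x)$ whenever $x$ and $x+z$ lie in one component. Fix a pair $\omega,\omega'$ and a large even $m$. In both sequences, raise any subset of the sites $-m,-m-2,\dots,-m-2N$ to $\alpha_+$. If $m$ is large enough, then for every $N$ the points at times $t\ge s_0$ stay in their components. Applying (5.10) to each subset and taking the alternating sum gives
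$$\sum_{t\ge s_0}h_t(K)\prod_{i=0}^Nb_{t+m+2i}=0,\qquad b_j=e^{\mu\ell a_j}-1.$$
By (5.2), $|b_{j+1}/b_j|=1-\beta/j+o(1/j)$. Suppose that $t_1$ is the first index with $h_{t_1}(K)\ne0$. Dividing by its product gives
$$|h_{t_1}(K)|\le\Big(\sum_{t>t_1}|h_t(K)|\Big)\prod_{i=0}^N\Big|\frac{b_{t_1+m+2i+1}}{b_{t_1+m+2i}}\Big|\longrightarrow0\qquad(N\to\infty),$$
a contradiction. So all $h_t(K)$ vanish. Thus $K$ is constant, and $K'=\mu K$ forces $K=0$.

Differentiation is therefore nilpotent on $\mathcal V$. Suppose that some $K\in\mathcal V$ has $K'$ nonconstant on $U$. Replacing $K$ by a suitable derivative, we may assume that $K'$ is nonconstant and $K''$ is constant on $U$. For large $m$, switch the site $-m$ between $\alpha_-$ and $\alpha_+$ in both $\omega$ and $\omega'$, and subtract the two instances of (5.10). The second order Taylor terms cancel exactly, which leaves
$$\sum_th_t(K')\,a_{t+m}=0.$$
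By Lemma 5.8, all $h_t(K')$ vanish. So $K'$ is constant, a contradiction. This proves (2.2) for bounded $S$.

*Unbounded innovations.* Now $K\in C^\infty(\mathbb R)$, and (5.10) holds for any choice of $\alpha_-<\alpha_+$ in $S$. Since $K$ is Lipschitz on bounded sets, (5.10) extends to all pairs in $\{\alpha_-,\alpha_+\}^{\mathbb Z}$ that differ at one site. By (5.1), $\sigma(K)=0$ also for the process driven by innovations uniform on $\{\alpha_-,\alpha_+\}$.

Because $\sum_ja_j=0$, that process equals $(\ell/2)\tilde X_n$, where $\tilde X_n$ has Rademacher innovations. Constant heads give the values $\pm\bar a$, so by Lemma 5.3 the density of $\tilde X_0$ is positive for $0<|x|<2|\bar a|$. The bounded case yields $K''=0$ on $[-\ell|\bar a|,\ell|\bar a|]$. Since $\ell$ can be arbitrarily large, $K$ is affine. ∎

**Proof of Corollary 2.1.** In both cases $U=W+J$ is connected, so (2.2) says that $K$ is affine. ∎

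**Proof of Corollary 2.2.** If $f_K(0)>0$, then $K(X_n)$ is LM$(0)$ by continuity. Otherwise (2.2) holds. Let $f_X$ be the spectral density of $X_n$. Since $f_X(0)=0$ and $\sigma$ is a seminorm, $f_{K_0}(0)=0$. By Lemma 5.3, $K_0(X_n)$ is finitely dependent, so $f_{K_0}$ is a nonnegative trigonometric polynomial.

If $b=0$, this polynomial is not identically zero. It then has a zero of some even order $2k\ge2$ at the origin, and $K(X_n)$ is LM$(-k)$. If $b\ne0$, then
$$\Big|\sqrt{f_K(\lambda)}-|b|\sqrt{f_X(\lambda)}\Big|\le\sqrt{f_{K_0}(\lambda)}=O(|\lambda|)=o(|\lambda|^{-d}),\tag{5.12}$$
and $K(X_n)$ is LM$(d)$. ∎

### 5.4 Proofs of Theorems 3.1–3.3 and Corollary 4.1

**Proof of Theorem 3.1.** Here $a_0=1$, $a_1=d$, and $a_j<0$ for $j\ge1$. The partial sums of the $a_j$ are the coefficients of $(1-z)^{-d-1}$. Hence
$$\sum_{i\ge1}|a_i|=1,\qquad\sum_{i>j}|a_i|=\frac{j+d}{|d|}\,|a_j|\quad(j\ge1).\tag{5.13}$$

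(i) By Corollary 2.1, we may assume that $S$ is bounded. Let $T_j$ be the set where the density of $\sum_{i\ge j}a_i\varepsilon_{-i}$ is positive. Then $T_M=J$ and $T_j=a_jS+T_{j+1}$. Since $d>-1/2$, (5.13) gives $\sum_{i>j}|a_i|>|a_j|$ for $j\ge1$. By downward induction, the translates of $T_{j+1}$ overlap and $T_j$ is an interval for $1\le j\le M$. Thus $T_1=(-\alpha_+,-\alpha_-)$ and $U=S+T_1$.

If $S$ has at least three points, then $U=(-\ell,\ell)$ and Theorem 2.1 applies. If $S$ has two points, then $U=(-\ell,0)\cup(0,\ell)$, and the component containing $X_n$ is determined by $\varepsilon_n$. A transformation of the form (2.2) then satisfies $K(X_n)=bX_n+b_1\varepsilon_n+b_0$. In that case $2\pi f_K(0)=b_1^2$, which is positive unless $K$ is affine.

(ii) By (5.13),
$$|X_n-(\varepsilon_n-\varepsilon_{n-1})|=\Big|(1+d)\varepsilon_{n-1}+\sum_{j\ge2}a_j\varepsilon_{n-j}\Big|<2(1+d)\le1\quad\text{a.s.}$$
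Since $\varepsilon_n-\varepsilon_{n-1}$ is an even integer, it equals $Q(X_n)$. Its spectral density is $|1-e^{i\lambda}|^2/(2\pi)$, and (5.12) shows that $X_n+Q(X_n)$ is LM$(d)$. Neither transformation is affine, because $Q(X_0)$ is discrete and nonconstant while $X_0$ has a density. ∎

**Proof of Theorem 3.2 and Remark 3.1.** Give power series the $\ell^1$ norm of their coefficients. Since $k+d>0$, the series $(1-z)^{k+d}$ has finite norm, and it is the limit of $(1-\rho z)^{k+d}$ as $\rho\uparrow1$. For fixed $\rho<1$, the Taylor polynomials of $(1-\rho z)^{k+d}$ converge in norm and eventually have no zero in the closed disk. Choose one of them, $\theta$, at distance less than $1/4$ from $(1-z)^{k+d}$. Since $(1-z)^{-d}$ has norm $2$,
$$|X_n-(1-B)^k\varepsilon_n|<1/2.$$
The variable $(1-B)^k\varepsilon_n$ is an even integer, so it equals $Q(X_n)$. The memory parameters follow as before.

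In the cases of Remark 3.1, the rounding error is bounded by a constant less than one. It remains so if we add to the Rademacher variables independent, sufficiently small, symmetric errors with a compactly supported $C^\infty$ density. This leaves the sequence $Q(X_n)$ unchanged. The values of $X_n$ are bounded and stay away from the odd integers, so $Q$ agrees on them with a function in $C_c^\infty(\mathbb R)$. A change of scale restores unit variance. ∎

**Proof of Theorem 3.3.** For $k\ge1$, put $n_k=2^k$, $R_k=\exp(n_k^{2r})$ and $\pi_k=2^{-k}R_k^{-2r}$. Let $\varepsilon_0$ take each of the values $\pm R_k$ with probability $\pi_k/2$, and the value $0$ otherwise. Then $\mathbb E|\varepsilon_0|^{2r}=1$, and the variance can be normalized afterwards by scaling. Define
$$L_k=|a_{M+n_k}|R_k,\qquad\gamma_k=k^{-2}(\pi_kn_k^\beta)^{-1/2},\qquad K(x)=\sum_k\gamma_kI(|x|\ge L_k).$$
We have $\gamma_k\le k^{-2}R_k^r\le Ck^{-2}L_k^r\log(2+L_k)$, which gives the growth bound.

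For large $k$, the innovations of modulus at most $R_{k-1}$ contribute less than $L_k/2$ to $|X_0|$. Markov's inequality for the others gives
$$\mathbb P(|X_0|\ge L_k)\le\frac C{L_k}\sum_{i\ge k}\pi_iR_i\le C\pi_kn_k^\beta.$$
Hence $\|K(X_0)\|\le C\sum_kk^{-2}<\infty$.

Put $n=n_k$, $N=M+2n$ and $\Sigma_N=\sum_{t=1}^NK(X_t)$, and let $1\le s\le n$. By symmetry, $\mathbb P(|X_t|\ge L_k\,|\,\varepsilon_s=R_k)\ge1/2$ for $M<t-s\le M+n$. Since $\gamma_k\to\infty$, for large $k$ we get
$$\mathbb E(\Sigma_N|\varepsilon_s=R_k)-\mathbb E\Sigma_N\ge n\gamma_k/4.$$
By independence of the innovations,
$$\operatorname{Var}\Sigma_N\ge\sum_{s=1}^n\operatorname{Var}\mathbb E(\Sigma_N|\varepsilon_s)\ge cn^3\pi_k\gamma_k^2=ck^{-4}n^{3-\beta}.$$
Since $\beta<2$, the ratio $\operatorname{Var}(\Sigma_N)/N$ is unbounded. So the covariances are not absolutely summable. ∎

**Proof of Corollary 4.1.** Suppose that $f_K(0)=0$, so that (2.2) holds. A convex function with the same slope on all components of $U$ is affine on their convex hull. A real analytic function that is affine on an interval is affine everywhere. This proves (i) and (ii).

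In case (iii) we have $b=0$, so $K(X_n)$ is finitely dependent. By Janson (2015, Theorem 1.1), a stationary finitely dependent sequence with finite variance and zero long-run variance has the form $\mu+Y_n-Y_{n-1}$, where $\mu$ is its mean and $Y_n$ is stationary and finitely dependent. Since $K(X_n)$ is an integer,
$$e^{2\pi iY_n}=e^{-2\pi in\mu}e^{2\pi iY_0}.$$
For large $n$, the variables $Y_n$ and $Y_0$ are independent, so $e^{2\pi iY_0}$ is constant. Stationarity then forces $\mu\in\mathbb Z$, which contradicts $0<\mu<1$. ∎
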